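# Linear Bayes Rules for Poisson Point Processes, and the Hawkes Processes That Are Cox Processes

Claude

*Autonomous unpublished manuscript*

**Summary.** Under a weighted gamma prior, the posterior mean of a Poisson intensity measure is a fixed measure plus one contribution from each observed point. We ask which priors with finite mean share this property. When the whole intensity is estimated from the whole pattern, they are the weighted gamma priors on a quotient of the space, up to a nonrandom part. When the current rate on a time axis is estimated from the earlier points, a new family appears, whose posteriors are gamma and discount old observations. It is the only one, provided the constant term of the rule is positive and the weight of an observation is either smooth and initially positive, or a nonzero integrable function of its age. It follows that a stationary univariate linear Hawkes process with a nonzero kernel is a Cox process if and only if the kernel is exponential. This last statement needs no regularity of the kernel.

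## 1. Introduction and Preliminaries

### 1.1. Introduction

Lo (1982) proved that weighted gamma priors are conjugate for Poisson point processes. If the intensity measure has shape $\alpha$ and scale $\beta$, and a pattern $N$ is observed, the posterior has shape $\alpha+N$ and scale $\beta/(1+\beta)$. The Bayes rule for quadratic loss is therefore linear in $N$. For other priors, linear rules are used as approximations (Grandell (1976), Clevenson and Zidek (1977)). Our purpose is to find the priors for which they are exact.

For one Poisson count, linearity characterizes the gamma prior (Johnson (1957), Diaconis and Ylvisaker (1979)). Dytso and Poor (2020) treat finitely many counts. Rafler (2012) identifies the rule for gamma priors with the Pólya sum kernel, and Rafler and Zessin (2015) characterize such kernels by sufficiency postulates.

On a time axis the question has a second, less rigid form: only the estimate of the current rate from the earlier points is required to be linear. The marginal law of $N$ is then that of a self-exciting process of Hawkes (1971). We are thus asking when a Hawkes process is also a Cox process, that is, Poisson given a random intensity on which the points have no influence.

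For a constant excitation kernel the answer is classical, since the Pólya process is a gamma mixture of Poisson processes (see Feller (1943)). Hawkes observed that an exponential kernel reproduces the second order properties of a Cox process. We show that it reproduces the entire law, and that in the stationary case no other nonzero kernel does. The analogous problem for renewal processes was solved by Kingman (1964).

Gamma filters that discount the past were proposed by Smith and Miller (1986) and Harvey and Fernandes (1989), but there the transitions of the hidden rate depend on the data. With the autonomous diffusion dynamics of Papaspiliopoulos, Ruggiero and Spanò (2016), the posterior is a mixture with a growing number of terms. Our priors are autonomous and the posterior of the current rate is a single gamma law.

Sect. 2 settles the first form of the question on a Polish space. Sect. 3 constructs the new priors and finds their posteriors. Sect. 4 proves that there are no others when the kernel is smooth and positive on the diagonal, or is any nonzero integrable convolution kernel. The proof rests on a limit in which a gamma random measure reappears. Sect. 5 gives statistical consequences.

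### 1.2. Preliminaries on Cox and Hawkes Processes

Let $X$ be a Polish space and $\Omega$ the space of finite measures on $X$. A prior is the law of a random $\nu\in\Omega$. Given $\nu$, the pattern $N$ is Poisson with intensity measure $\nu$, and its marginal law is called a Cox law. We take a sample of size one. For size $n$, the results apply to the pooled pattern and to $n\nu$; a prior of Sect. 3 is thus built for one value of $n$.

As in Lo (1982), $\mathscr P_{\alpha,\beta}$ is the weighted gamma law, with Laplace functional
$$Ee^{-\nu(f)}=e^{-\alpha(\log(1+\beta f))}.$$
We allow $\sigma$-finite shapes. Lo's conjugacy theorem extends to them by splitting the space into sets of finite shape.

We use the following standard facts (Grandell (1976), Daley and Vere-Jones (2003)). A Cox law determines its prior, and weak limits of Cox laws are Cox laws. For bounded $z\ge0$,
$$E\prod_{x\in N}z(x)=Ee^{\nu(z-1)}.$$
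The Janossy measures of $N$ are $E[e^{-\nu(X)}\nu^{\otimes l}]$.

We write $P_0$ for the probability proportional to $e^{-\nu(X)}P$, which is the posterior when no point is seen. Note that $E_0e^{\nu(X)}<\infty$.

Now let $X=[0,T)$ with $T<\infty$. Let $m$ be integrable and positive almost everywhere. Let $h(s,t)\ge0$, $s\le t$, be either bounded and measurable, or equal to $k(t-s)$ with $k$ integrable. Put
$$Hv(s)=\int_s^Th(s,t)v(t)\,dt,\qquad \langle m,v\rangle=\int_0^Tm(t)v(t)\,dt .$$

**Definition 1.1.** A prior with $\nu(dt)=\lambda(t)\,dt$ and $E\nu(X)<\infty$ has the *linear running rule* $(m,h)$ if, for almost every $t$,
$$E\{\lambda(t)\mid N|_{[0,t)}\}=\hat\lambda(t):=m(t)+\int_{[0,t)}h(s,t)\,N(ds)\quad\text{a.s.}$$

The Hawkes law $Q_{m,h}$ is the law of the simple point process with stochastic intensity $\hat\lambda$ relative to its own history. There is no explosion. Indeed, the mean number of points is $\sum_l\langle m,H^l1\rangle$, and $H$ is a strict contraction for the norm $\sup_t e^{\theta t}|v(t)|$ when $\theta$ is large. The Janossy densities (Daley and Vere-Jones (2003), Sect. 7.2) are, for $t_1<\dots<t_l$,
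$$e^{-\langle m,1\rangle}M(t_1,\dots,t_l)\prod_ie^{-H1(t_i)},\qquad M(t_1,\dots,t_l)=\prod_i\Big\{m(t_i)+\sum_{j<i}h(t_j,t_i)\Big\}.\tag{1.1}$$

The conditional mean in Definition 1.1 is the stochastic intensity of $N$ (Brémaud (1981)), and the intensity determines the law (Jacod (1975)). Hence a prior with the rule $(m,h)$ has marginal law $Q_{m,h}$.

For bounded $u\ge0$, the densities (1.1) of the pair $u(t)m(t)$, $u(t)h(s,t)$ also have total mass one. Under $Q_{m,h}$ this reads
$$E\prod_{t\in N}u(t)e^{H(1-u)(t)}=e^{\langle m,u-1\rangle}.\tag{1.2}$$

## 2. The Tied Weighted Gamma Priors

**Definition 2.1.** Let $\tau$ be a measurable map from $X$ to a Polish space $S$. Let $\alpha$ be a $\sigma$-finite measure on $S$ and let $\beta>0$ be $\alpha$-integrable. Let $p_z$ be a probability kernel from $S$ to $X$, carried by $\tau^{-1}\{z\}$ for $\alpha$-almost every $z$. Let $\nu_0\in\Omega$ satisfy $\nu_0\tau^{-1}\perp\alpha$. The law of
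$$\nu=\nu_0+\int p_z\,\mu(dz),\qquad \mu\sim\mathscr P_{\alpha,\beta},$$
is called a *tied weighted gamma prior*.

Lo's priors correspond to $\tau$ the identity and $\nu_0=0$.

**Theorem 2.1.** *A prior with $E\nu(X)<\infty$ satisfies*
$$E\{\nu\mid N\}=m+\int K(x,\cdot)\,N(dx)\quad\text{a.s.}\tag{2.1}$$
*for some $m\in\Omega$ and some kernel $K$ of finite measures if and only if it is a tied weighted gamma prior.*

*Proof.* Suppose the prior is tied weighted gamma. The points produced by $\nu_0$ can be recognized and are independent of $\mu$. The images under $\tau$ of the other points form a Poisson process with intensity $\mu$. Given these images, the points are drawn from $p$ independently of $\mu$. Lo's theorem on $S$ now gives (2.1).

Conversely, let $M_l=E_0\nu^{\otimes l}$. In terms of Janossy measures, (2.1) says that $M_1=m$ and
$$M_{l+1}(dx_1,\dots,dx_l,dy)=M_l(dx_1,\dots,dx_l)\Big\{m(dy)+\sum_iK(x_i,dy)\Big\}.\tag{2.2}$$
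Since $M_2$ is symmetric, so is $L(dx,dy)=m(dx)K(x,dy)$.

Let $L_i=m(dx_i)\prod_{j\ne i}K(x_i,dx_j)$ on $X^3$. By (2.2), $M_3$ differs from $L_1+L_2$ by a symmetric measure. Hence $L_1+L_2=L_1+L_3=L_2+L_3$, and so $L_1=L_2$. This means that
$$K(x,\cdot)=K(y,\cdot)\quad\text{for $L$-almost all }(x,y).\tag{2.3}$$

Take $S=\Omega$ and $\tau(x)=K(x,\cdot)$, and write $|z|=z(X)$. Let $\nu_0$ be the restriction of $m$ to $\{\tau=0\}$. Let $\alpha$ be the image under $\tau$ of the measure $m(dx)/|\tau(x)|$ on $\{\tau\neq0\}$. By (2.3), $\alpha$-almost every $z$ is carried by $\tau^{-1}\{z\}$. By (2.3) and the symmetry of $L$, we have $\nu_0+\int z\,\alpha(dz)=m$.

Put $\nu'=\nu_0+\int z\,\gamma(dz)$ with $\gamma\sim\mathscr P_{\alpha,1}$. The moment measures of $\gamma$ obey the Pólya recursion with kernel $\alpha+\sum_i\delta_{z_i}$. A point $x_i$ drawn from $z_i$ has $K(x_i,\cdot)=z_i$, and a point drawn from $\nu_0$ has $K(x_i,\cdot)=0$. Therefore the moment measures of $\nu'$ satisfy (2.2) and equal the $M_l$. Since $E_0e^{\nu(X)}<\infty$, they determine the law, so $\nu$ under $P_0$ is distributed as $\nu'$.

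The same exponential moment forces $|z|<1$ for $\alpha$-almost every $z$. Tilting by $e^{\nu(X)}$ to recover $P$ gives Definition 2.1, with $p_z=z/|z|$ and $\beta(z)=|z|/(1-|z|)$. This $\beta$ is integrable because $E\nu(X)<\infty$. □

## 3. The Discounted Gamma Priors and Their Posteriors

Let $\beta$ and $\rho$ be positive continuous functions on $[0,T]$, with $\rho$ nondecreasing, and let $\alpha$ be a Radon measure on $[0,T)$. Put
$$c(s,t)=\frac{\rho(s)}{\rho(t)},\qquad a(t)=\int_{[0,t]}c(s,t)\,\alpha(ds).$$
Assume that $a$ is positive and integrable on $(0,T)$. We shall construct a prior with the running rule
$$m(t)=\beta(t)a(t),\qquad h(s,t)=\beta(t)c(s,t).\tag{3.1}$$

Let $\gamma_x$ denote the gamma law with shape $x$ and scale one, with $\gamma_0=\delta_0$. Under a probability $P_0$, let $Z$ be a Markov process with $Z(0)\sim\gamma_{a(0)}$ and, for $s<t$ and $c=c(s,t)$,
$$E_0\{e^{-yZ(t)}\mid Z(s)\}=\exp\{-Z(s)[(1+y)^c-1]\}\,(1+y)^{-[a(t)-ca(s)]}.\tag{3.2}$$
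The right side is a Laplace transform, because $c\le1$ and $a(t)\ge ca(s)$. The Chapman–Kolmogorov equations follow from $c(s,u)=c(s,t)c(t,u)$. The first factor is a tempered form of the transition of Neveu's branching process (see Bertoin and Le Gall (2000)). Operators of this kind were used for stationary time series by Zhu (2002).

**Lemma 3.1.** *For $t_1\le\dots\le t_l\le t$,*
$$E_0\Big[\prod_iZ(t_i);\,Z(t)\in\cdot\Big]=\prod_i\Big\{a(t_i)+\sum_{j<i}c(t_j,t_i)\Big\}\;\gamma_{a(t)+\sum_ic(t_i,t)} .$$

*Proof.* By (3.2), the transition from $s$ to $t$ carries $\gamma_{a(s)+x}$ to $\gamma_{a(t)+c(s,t)x}$ for every $x\ge0$. Also $z\,\gamma_x(dz)=x\,\gamma_{x+1}(dz)$. Apply these two facts alternately. □

By the lemma, $Z$ is continuous in mean square except at the atoms of $\alpha$, so we may take a jointly measurable version.

**Definition 3.1.** The *discounted gamma prior* with parameters $(\alpha,\beta,\rho)$ is the law of $\nu(dt)=\lambda(t)\,dt$ under $P$, where
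$$\lambda(t)=e^{-H1(t)}\beta(t)Z(t),\qquad dP=e^{\nu(X)-\langle m,1\rangle}dP_0 .$$

**Theorem 3.1.** *$P$ is a probability, and the marginal law of $N$ is $Q_{m,h}$, with $m$ and $h$ as in (3.1). If $t\in(0,T)$ is not an atom of $\alpha$, the posterior law of $\lambda(t)$ given $N|_{[0,t)}$ is gamma, with scale $\beta(t)$ and shape*
$$\int_{[0,t)}\frac{\rho(s)}{\rho(t)}\,(\alpha+N)(ds).$$
*In particular the prior has the linear running rule $(m,h)$.*

*Proof.* By Lemma 3.1, $\int e^{-\nu(X)}\prod_i\lambda(t_i)\,dP$ equals (1.1). Integrating over $t_1<\dots<t_l$ and summing over $l$ shows that $P$ has mass one. The same identity shows that the marginal law is $Q_{m,h}$.

Repeat the construction with $t$ in place of $T$, obtaining $\lambda^t$, $\nu^t$ and $P^t$. Here $\lambda^t(t)=\beta(t)Z(t)$. The two constructions give the same Hawkes law on $[0,t)$, and hence the same law of the intensity measure there. In both, the rate at $t$ is the limit in probability of its averages over $[t-\delta,t)$. So we may compute the posterior in the second construction.

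The likelihood of points $t_1<\dots<t_l<t$ is $e^{-\nu^t[0,t)}\prod_i\lambda^t(t_i)$. The posterior is therefore proportional to $\prod_iZ(t_i)\,dP_0$, and Lemma 3.1 gives the law of $Z(t)$. □

In the time homogeneous case the prior has a simple forward description.

**Proposition 3.1.** *Let $m,b>0$ and $\kappa\ge0$ be constants. Let $\lambda$ be the continuous state branching process with immigration whose branching and immigration mechanisms are*
$$\Psi(y)=\frac\kappa b(1+by)\log(1+by)-by,\qquad \Phi(y)=\frac{\kappa m}b\log(1+by).$$
*Let $\lambda(0)$ be gamma with shape $m/b$ and scale $b$. Then the Cox process on $[0,\infty)$ with rate $\lambda$ is the Hawkes process with baseline $m$ and kernel $be^{-\kappa t}$, started with no points.*

*Proof.* We have
$$\Psi(y)=(\kappa-b)y+\int_0^\infty(e^{-xy}-1+xy)\,\kappa x^{-2}e^{-x/b}\,dx,$$
so the process exists (Kawazu and Watanabe (1971)). For continuous $g\ge0$, the occupation time formula (Li (2011), Chap. 9) states that
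$$E\Big\{e^{-\int_0^Tg\lambda}\Bigm|\lambda(0)\Big\}=\exp\Big\{-\lambda(0)y(0)-\int_0^T\Phi(y(t))\,dt\Big\},$$
where $y\ge0$ solves $y'=\Psi(y)-g$ with $y(T)=0$.

Let $g\le1$, and put $q=\log(1+by)$ and $u=(1-g)e^{-q}$. Then $q'=\kappa q-b(1-u)$ and $q(T)=0$. Hence $q=H(1-u)$ and $1-g=ue^{H(1-u)}$. Moreover,
$$Ee^{-\int_0^Tg\lambda}=\exp\Big\{-\frac mb\Big(q(0)+\kappa\int_0^Tq\Big)\Big\}=e^{\langle m,u-1\rangle}.$$
By (1.2), the two point processes have the same generating functional. □

The immigration here is itself a weighted gamma measure, with shape $(\kappa m/b)\,dt$ and scale $b$.

## 4. The Limiting Gamma Measure and the Converse

We now assume that $h\ge0$ satisfies one of two conditions.

**(A)** $h$ and $\partial h/\partial t$ are continuous on $\{0\le s\le t\le T\}$, and $h(t,t)>0$ for all $t$.

**(B)** $h(s,t)=k(t-s)$, where $0<\int_0^Tk<\infty$.

In both cases $Hv$ is continuous on $[0,T]$ for bounded $v$. Until Theorem 4.1 we suppose that $Q_{m,h}$ is a Cox law, with an arbitrary directing measure $\nu$.

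The plan is to tilt the prior strongly towards small intensities after a time $r$. The rescaled intensity then tends to a gamma random measure, and a point observed before $r$ adds a measure to its shape. An observation can change a law only absolutely continuously. This will force the added shape to sit at $r$.

**Lemma 4.1.** *Put $\Lambda=e^{H1}\nu$. Under $P_0$, the moment measures of $\Lambda$ have the densities $M$ of (1.1), extended by symmetry. For bounded $v\ge0$,*
$$E_0\exp\{-\Lambda(ve^{Hv})\}=e^{-\langle m,v\rangle}.\tag{4.1}$$

*Proof.* The first assertion follows by comparing Janossy measures. By (1.2), for $\zeta\ge0$,
$$E_0\exp\{\Lambda(\zeta ve^{-\zeta Hv})\}=e^{\zeta\langle m,v\rangle}.$$
Since $\Lambda(X)$ has a finite exponential moment under $P_0$, the left side is holomorphic in a complex neighbourhood of $[-1,0]$. The identity therefore extends to $\zeta=-1$. □

Fix $r\in[0,T)$ and put $J=[r,T)$. Let $W$ be the space of bounded Borel functions that vanish outside $[r,d)$ for some $d<T$. Let $W^+$ consist of those $w\in W$ for which $(1+w/R)e^{Hw}\ge1$ on $J$ for all large $R$.

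**Lemma 4.2.** *Let $r<d<d'<T$ and $e=1_{[r,d')}$.*

(i) *$\eta:=\min_{[r,d]}He>0$.*

(ii) *If a finite signed measure $\sigma$ on $[r,d)$ satisfies $\int_{[r,t)}h(s,t)\,\sigma(ds)=0$ for almost every $t\in(r,d)$, then $\sigma=0$.*

(iii) *If $w\in W$ vanishes outside $[r,d)$ and $Hw\ge0$ on $J$, then $w+\varepsilon e\in W^+$ for every $\varepsilon>0$.*

(iv) *Every continuous $f\ge0$ on $J$ that vanishes on $[d,T)$ is a uniform limit on $J$ of functions $Hw$, with $w\in W^+$ vanishing outside $[r,d')$.*

*Proof.* (i) This is clear under (A). Under (B) we must show that $\int_0^\delta k>0$ for every $\delta>0$. By Lemma 4.1,
$$\operatorname{Cov}_0(\Lambda(\varphi),\Lambda(\psi))=\langle m,\varphi H\psi+\psi H\varphi\rangle.$$
If $\int_0^\delta k=0$ and $\varphi=1_{[0,\delta)}$, then $\Lambda(\varphi)$ has variance zero. Taking $\psi=1$ gives $H1=0$ on $[0,\delta)$, contrary to $H1(0)=\int_0^Tk>0$.

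(ii) Under (B) we use the theorem of Titchmarsh (1926): if $k,F$ are integrable, $k*F=0$ almost everywhere on $(0,d)$, and $k$ does not vanish almost everywhere on any $(0,\delta)$, then $F=0$ almost everywhere on $(0,d)$. Apply it to the distribution function of $\sigma$. Under (A), differentiation in $t$ gives
$$h(t,t)\,\sigma(dt)=-\Big\{\int_{[r,t)}\partial_th(s,t)\,\sigma(ds)\Big\}dt.$$
Gronwall's inequality for $|\sigma|[r,t)$ then gives $\sigma=0$.

(iii) On $[r,d]$ we have $H(w+\varepsilon e)\ge\varepsilon\eta$. On the rest of $J$, both $w+\varepsilon e$ and $H(w+\varepsilon e)$ are nonnegative.

(iv) By (ii) and the Hahn–Banach theorem, there is a $w\in W$ vanishing outside $[r,d)$ with $|Hw-f|\le\varepsilon\eta$ on $J$. Then $H(w+2\varepsilon e)\ge\varepsilon\eta$ on $[r,d]$, and $w+2\varepsilon e\in W^+$ as in (iii). □

For bounded $v\ge0$ vanishing outside $J$, define
$$dP_v=\exp\{\langle m,v\rangle-\Lambda(ve^{Hv})\}\,dP_0.$$
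This is a probability by (4.1). For $v=R1_J$, write $E_R$ for its expectation, and put
$$\Gamma_R=ve^{Hv}\Lambda,\qquad \Xi_R=1_{[0,r)}e^{Hv}\Lambda .$$

**Lemma 4.3.** *Under $P_{R1_J}$, the measure $\Xi_R$ has the $P_0$-law of $\Lambda|_{[0,r)}$. If $w\in W$, $R\ge\sup|w|$, and $\varphi\ge0$ is bounded and vanishes on $J$, then for $j=0,1,2,\dots$,*
$$E_R\Big[\Xi_R(\varphi)^j\exp\big\{-\Gamma_R\big((1+w/R)e^{Hw}-1\big)\big\}\Big]=e^{-\langle m,w\rangle}E_0\big[\Lambda(\varphi e^{-Hw})^j\big].\tag{4.2}$$

*Proof.* Let $p\ge0$ be bounded and vanish on $J$, so that $Hp=0$ on $J$. Applying (4.1) to $v+p$ gives
$$\int\exp\{-\Lambda(e^{Hv}pe^{Hp})\}\,dP_v=e^{-\langle m,p\rangle}.$$
Every $\psi\ge0$ that vanishes on $J$ and has small enough supremum equals $pe^{Hp}$ for some such $p$, because $p\mapsto\psi e^{-Hp}$ is a contraction. These $\psi$ determine the law of a random measure on $[0,r)$. So the $P_v$-law of $e^{Hv}\Lambda$ on $[0,r)$ does not depend on $v$.

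Now take $v=R1_J$. The exponential in (4.2) is $e^{-\langle m,w\rangle}dP_{v+w}/dP_v$. Under $P_{v+w}$, the measure $e^{Hw}\Xi_R$ has the $P_0$-law of $\Lambda|_{[0,r)}$. This proves (4.2). □

The next lemma is a sweeping (balayage) property in the sense of potential theory.

**Lemma 4.4.** *There are unique nonnegative Radon measures $A$ and $C_s$, $0\le s<r$, on $J$ such that, for almost every $t\in J$,*
$$m(t)=\int_{[r,t)}h(u,t)\,A(du),\qquad h(s,t)=\int_{[r,t)}h(u,t)\,C_s(du).\tag{4.3}$$
*For $f\in C_c(J)$, the function $s\mapsto C_s(f)$ is bounded and continuous.*

*Proof.* We claim that if $w\in W$ and $Hw\ge0$ on $J$, then $\langle m,w\rangle\ge0$ and $Hw\ge0$ on $[0,r)$. By Lemma 4.2(iii) we may assume $w\in W^+$. For large $R$, (4.2) then gives
$$e^{-\langle m,w\rangle}E_0\big[\Lambda(\varphi e^{-Hw})^j\big]\le E_0\big[\Lambda(\varphi)^j\big].$$
The case $j=0$ is the first part of the claim. Suppose $Hw\le-\delta<0$ on an interval in $[0,r)$, and let $\varphi$ be its indicator. The moments on the right are positive and finite, so $j\delta\le\langle m,w\rangle$ for all $j$. This is impossible, and the claim follows.

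Let $\ell(w)$ be either $\langle m,w\rangle$ or $Hw(s)$. By the claim, if $w$ vanishes outside $[r,d)$, then
$$|\ell(w)|\le\eta^{-1}\ell(e)\sup_J|Hw|.$$
By Lemma 4.2(iv) and the Riesz representation theorem, $\ell(w)$ is the integral of $Hw$ against a unique nonnegative Radon measure on $J$. This is (4.3). The displayed bound is uniform in $s$, so $C_s(f)$ is a uniform limit of bounded continuous functions of $s$. □

**Proposition 4.1.** *If $r>0$, then $C_s$ is purely atomic for almost every $s<r$.*

*Proof.* Take $j=0$ and $w=\varepsilon e$ in (4.2). This gives
$$E_R\exp\{-\varepsilon\eta\,\Gamma_R[r,d]\}\ge e^{-\varepsilon\langle m,1\rangle},$$
and letting $\varepsilon\downarrow0$ gives $E_R\Gamma_R[r,d]\le\langle m,1\rangle/\eta$. The variable $Y_R=\Xi_R[0,r)$ has a fixed law with finite mean. Hence $(Y_R,\Gamma_R)$ converges in law along some sequence $R\to\infty$, for the vague topology on $J$, to a pair $(Y,\Gamma)$.

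Let $w\in W^+$ vanish outside $[r,d)$, and put $f=Hw|_J$. For large $R$ the exponential in (4.2) is at most one, and its exponent differs from $-\Gamma_R(e^f-1)$ by $O(\Gamma_R[r,d]/R)$. Passing to the limit with $\varphi=1_{[0,r)}$ and $j=0,1$, we obtain
$$Ee^{-\Gamma(e^f-1)}=e^{-A(f)},\qquad E\big[Ye^{-\Gamma(e^f-1)}\big]=\int_0^rm(s)\,e^{-(A+C_s)(f)}\,ds.$$
By Lemma 4.2(iv), these identities hold for every nonnegative $f\in C_c(J)$. Thus $\Gamma\sim\mathscr P_{A,1}$, and
$$\int_0^rm(s)\,\mathscr P_{A+C_s,1}\,ds=E[Y;\,\Gamma\in\cdot\,]\ \ll\ \mathscr P_{A,1}.\tag{4.4}$$

Let $V_\varepsilon$ be the number of atoms in $[r,d]$ of size greater than $\varepsilon$, divided by $\log(1/\varepsilon)$. For any Radon shape $G$, with diffuse part $G^c$, we have $V_\varepsilon\to G^c[r,d]$ in $\mathscr P_{G,1}$-probability as $\varepsilon\downarrow0$. Indeed, the diffuse part contributes a Poisson count with mean $G^c[r,d]\int_\varepsilon^\infty x^{-1}e^{-x}dx$. A fixed atom of shape $x$ is counted with probability at most $\min\{1,2x\log(1+1/\varepsilon)\}$, and the sum of these bounds is $o(\log(1/\varepsilon))$ by dominated convergence.

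By absolute continuity, $V_\varepsilon\to A^c[r,d]$ in measure under the mixture in (4.4). Under its component indexed by $s$, the limit is $A^c[r,d]+C_s^c[r,d]$. Hence $C_s^c[r,d]=0$ for almost every $s$. Let $d\uparrow T$. □

From now on we write $C_s^r$ to show the dependence on $r$.

**Lemma 4.5.** *$C_s^r$ has no atom in $(r,T)$.*

*Proof.* Under (A), the last integral in (4.3) has one-sided limits in $t$ and jumps by $h(t,t)C_s^r\{t\}$. It agrees almost everywhere with a continuous function, so there are no such jumps.

Under (B), put $B_r=C_0^r$, so that
$$k1_{[r,T)}=k*B_r\quad\text{a.e. on }[0,T).\tag{4.5}$$
By uniqueness, $C_s^r$ is the translate of $B_{r-s}$ by $s$, restricted to $[r,T)$. It therefore suffices to treat $B_r$. Uniqueness also gives, for $x<x'$,
$$B_{x'}=B_x|_{[x',T)}+\int_{[x,x')}C_u^{x'}\,B_x(du)\ \ge\ B_x|_{[x',T)}.\tag{4.6}$$

For small $\varepsilon>0$ define, on $[0,T-\varepsilon)$,
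$$D_\varepsilon(U)=\int_0^\varepsilon B_x(U+x)\,dx=\int_0^\varepsilon C_s^\varepsilon(U+\varepsilon)\,ds,\qquad k_\varepsilon(t)=\int_0^\varepsilon k(t+x)\,dx .$$
The measure $D_\varepsilon$ is Radon by Lemma 4.4. The function $k_\varepsilon$ is continuous, and $k_\varepsilon(0)>0$ by the proof of Lemma 4.2(i). By (4.5), $k_\varepsilon=k*D_\varepsilon$ almost everywhere.

If $U\subset[\varepsilon,T-3\varepsilon]$ and $0<y<\varepsilon$, then (4.6) with $x'=x+y$ gives $D_\varepsilon(U)\le D_{2\varepsilon}(U-y)$. Averaging over $y$ gives
$$D_\varepsilon(U)\le\varepsilon^{-1}D_{2\varepsilon}[0,T-3\varepsilon]\operatorname{Leb}(U).$$
So $D_\varepsilon$ has a bounded density on $[\varepsilon,T-3\varepsilon]$.

Convolving (4.5) with $D_\varepsilon$ yields
$$k_\varepsilon-k_\varepsilon*B_r=(k1_{[0,r)})*D_\varepsilon\quad\text{a.e. on }[0,T-\varepsilon).$$
On $(r+\varepsilon,T-3\varepsilon)$ the right side is the convolution of an integrable function with a bounded one, and is continuous. The left side jumps by $-k_\varepsilon(0)B_r\{t\}$ at $t$. Hence $B_r$ has no atom in this interval. Let $\varepsilon\downarrow0$. □

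We can now identify all the priors in question.

**Theorem 4.1.** *Let $m$ be integrable and positive almost everywhere on $[0,T)$, and let $h\ge0$ satisfy (A) or (B). The following are equivalent.*

(i) *Some prior has the linear running rule $(m,h)$.*

(ii) *$Q_{m,h}$ is a Cox law.*

(iii) *Up to null sets, $(m,h)$ has the form (3.1).*

*The prior is then unique, and it is the discounted gamma prior. Under (B), these conditions hold if and only if $k(t)=be^{-\kappa t}$ almost everywhere, with $b>0$ and $\kappa\ge0$, and $e^{\kappa t}m(t)$ agrees almost everywhere with a nondecreasing function.*

*Proof.* Theorem 3.1 shows that (iii) implies (i). Sect. 1.2 shows that (i) implies (ii), and gives uniqueness. Assume (ii).

By Proposition 4.1 and Lemma 4.5, $C_s^r$ is a multiple $c(s,r)\delta_r$ of a point mass for almost every $s<r$. By the continuity in Lemma 4.4, this holds for every $s<r$. Thus (4.3) becomes
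$$h(s,t)=c(s,r)h(r,t)\quad\text{for almost every }t>r.\tag{4.7}$$

Under (A), continuity extends (4.7) to all $t\ge r$. Then $c(s,r)=h(s,r)/h(r,r)$ is continuous, equals one on the diagonal, and satisfies $c(s,t)=c(s,r)c(r,t)$. It is therefore positive. Put $\rho(t)=1/c(0,t)$ and $\beta(t)=h(t,t)$.

Under (B), for each $r$ we have $k(t+r)=c(0,r)k(t)$ for almost every $t\in(0,T-r)$. So for small $\delta$,
$$c(0,r)=\int_r^{r+\delta}k\Big/\int_0^\delta k .$$
This function of $r$ is continuous, tends to one at zero, and is multiplicative. Hence it equals $e^{-\kappa r}$ for some real $\kappa$. Then $e^{\kappa t}k(t)$ is invariant under translations, and so equals a constant $b>0$ almost everywhere. Put $\rho(t)=e^{\kappa t}$ and $\beta=b$.

In both cases $h(s,t)=\beta(t)\rho(s)/\rho(t)$. Lemma 4.4 with $r=0$ gives $m=\beta a$ almost everywhere, with $\alpha=A$.

It remains to show that $\rho$ is nondecreasing. Take $0<s<t<T$, neither an atom of $\alpha$, and put $x=a(s)$, $y=a(t)$ and $c=\rho(s)/\rho(t)$. For intervals $U$ and $V$ around $s$ and $t$,
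$$\big(E_0[\Lambda(U)^j\Lambda(V)^j]\big)^2\le E_0[\Lambda(U)^{2j}]\;E_0[\Lambda(V)^{2j}].$$
Insert the moment densities from Lemma 4.1 and shrink the intervals. With $(x)_j=x(x+1)\cdots(x+j-1)$, we get $\{(x)_j(y+cj)_j\}^2\le(x)_{2j}(y)_{2j}$, that is,
$$\frac{\{(y+cj)_j\}^2}{(x+j)_j\,(y+j)_j}\le\frac{(y)_j}{(x)_j}.$$
The right side grows at most polynomially in $j$. If $c>1$, the left side grows exponentially. So $c\le1$, and (iii) follows by continuity of $\rho$.

Under (B) we have also obtained the stated conditions on $k$ and $m$. Conversely, they give (3.1), with $\alpha$ defined by $b\int_{[0,t]}e^{\kappa s}\alpha(ds)=e^{\kappa t}m(t)$ almost everywhere. □

**Theorem 4.2.** *Let $m>0$ be a constant and let $k\ge0$ be measurable, with $0<\int_0^\infty k<1$. The stationary Hawkes process on $\mathbb R$ with finite mean and stochastic intensity $m+\int_{(-\infty,t)}k(t-s)\,N(ds)$ is a Cox process if and only if $k(t)=be^{-\kappa t}$ almost everywhere, for some $0<b<\kappa$.*

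*Proof.* By the cluster representation of Hawkes and Oakes (1974), the process started with no points at time $-L$ increases to the stationary process as $L\to\infty$. For exponential $k$ these processes are Cox by Proposition 3.1, and so is their limit.

Conversely, suppose the stationary process is Cox, and fix $T$ with $\int_0^Tk>0$. Given the points before time $0$, the law of $N|_{[0,T)}$ is almost surely Cox, with the posterior of $\nu|_{[0,T)}$ as prior. It is also the Hawkes law with kernel $k$ and baseline
$$m+\int_{(-\infty,0)}k(t-s)\,N(ds).$$
This baseline is positive and almost surely integrable on $[0,T)$. By Theorem 4.1, $k$ is exponential on $(0,T)$. Let $T\to\infty$. The condition $\int k<1$ gives $b<\kappa$. □

## 5. Applications

In (a) and (b) the prior is discounted gamma and the loss is quadratic.

**(a) Estimation of the Current Rate and Its Powers.** Let $t>0$ not be an atom of $\alpha$. By Theorem 3.1, the Bayes rule for $\lambda(t)^j$ from the points before $t$ is
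$$\hat\lambda(t)\{\hat\lambda(t)+\beta(t)\}\cdots\{\hat\lambda(t)+(j-1)\beta(t)\},$$
and credible limits for $\lambda(t)$ are gamma quantiles. For the prior of Proposition 3.1,
$$\hat\lambda(t)=m+b\sum_{t_i<t}e^{-\kappa(t-t_i)}.$$
Exponential smoothing of the observed points is thus an exact Bayes rule. The marginal likelihood of the parameters is given in closed form by (1.1).

**(b) Estimation of a Past Rate.** When all the points in $[0,T)$ are available, the Bayes rule for $\lambda(s)$ is a ratio of two densities (1.1):
$$E\{\lambda(s)\mid N\}=e^{-H1(s)}\,\hat\lambda(s)\prod_{t_i>s}\Big\{1+\frac{h(s,t_i)}{\hat\lambda(t_i)}\Big\}.$$
This rule is explicit, but by Theorem 2.1 it has the linear form (2.1) only if the prior is tied weighted gamma. That happens, for example, when $\rho$ is constant and $\alpha$ is a point mass at $0$.

**(c) Testing for Self-Excitation.** Suppose independent patterns on $[0,T]$ share one law. The null hypothesis is that this law is Cox, so that clustering comes from a random environment drawn afresh for each pattern. The alternative is a given Hawkes law with constant baseline $m>0$ and a kernel satisfying (B).

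If $k(t)=be^{-\kappa t}$ with $\kappa\ge0$, the alternative belongs to the null hypothesis. No test then has power above its level, whatever the number of patterns.

For every other kernel, such as a power law or a sum of two different exponentials, Theorem 4.1 places the alternative outside the set of Cox laws. That set is convex and weakly closed. The Hahn–Banach theorem therefore gives a bounded continuous statistic whose mean under the alternative exceeds the supremum of its means under Cox laws. By Hoeffding's inequality, its sample average yields a test whose two error probabilities decrease exponentially, uniformly over the null hypothesis.
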